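# Passes and Memory for Order-Independent Estimation of Linear Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Two reweighting steps make the asymptotic regression (AR) estimator efficient at a fixed regular parameter value. We ask what $k$ steps can achieve uniformly over a linear family of densities, where each step is one pass over the data. We admit as competitors all estimators that make $k$ passes, hold $B$ bits, and must work in whatever order the sample is stored.

We construct a convex function $G$ such that, on the two-parameter family of densities spanned by $1$, $x$ and $G$, every such estimator has squared Hellinger risk at least
$$n^{-1}\big[1+(nB^4)^{2^{-k}}B^{-7/2}\big],$$
up to a power of $\log n$. For fixed $k$, this bound is attained on every two-parameter linear family, up to logarithmic factors in risk and memory. In the worst case, a nearly parametric rate therefore takes about $n^{1/3}$ bits in one pass, $n^{1/10}$ bits in two, and $n^{1/24}$ bits in three.

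In any fixed dimension, an AR recursion with modified weights attains the rate $(\log n/n)^{1-2^{-k}}$ with $O(\log n)$ bits. On our example, no competitor with $n^{o(1)}$ bits has a better exponent.

## 1. Reweighting as a Pass over the Data

### 1.1 Background

Efficient estimation usually calls for weights that depend on the unknown parameter. The customary remedy is to estimate, reweight, and estimate again, which raises the question of when to stop. Carroll, Wu, and Ruppert [5] study this question for weighted least squares, and Cheng [9] studies it for semiparametric likelihood. Such results describe a particular iteration at a regular parameter value. They do not say what a different procedure could do with the same access to the data.

Statements about all procedures require a model of computation. Munro and Paterson [17] relate memory to the number of passes needed to find a median. For randomly ordered data and polylogarithmic memory, that number is of order $\log\log n$; see Guha and McGregor [13] and Chakrabarti, Jayram, and Pătraşcu [7]. Assadi, Karpov, and Zhang [1] obtain pass and memory bounds for planar linear programming from nested convex curves. These results concern the computation of a prescribed function of the input. An estimator has an easier task, since it need only be accurate on typical samples from the model.

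Memory bounds for estimation are surveyed by Berg, Ordentlich, and Shayevitz [3]. Those of Shamir [19], Dudeja and Hsu [10], and Lyu, Tal, Wu, and Yang [15] draw their strength from a growing dimension. Iterated logarithms also arise when fresh data are collected in adaptive batches, as in Perchet, Rigollet, Chassang, and Snowberg [18] and Chen, Gong, Ye, and Zhang [8]. Here the sample and the dimension are both fixed. We know of no earlier determination of the joint exponents of risk, passes, and memory in this setting.

### 1.2 Introduction

Let $F_n$ be the empirical c.d.f. of an i.i.d. sample $X_1,\dots,X_n$. The AR density estimator of [2], section 2.3, minimizes
$$J_w(f)=-\int \frac fw\,dF_n+\frac12\int\frac{f^2}{w}\tag{1.1}$$
and uses the minimizer as the next weight $w$. Theorem 2.4 of [2] states that, under regularity conditions, every iterate from the second onward is asymptotically optimal. Section 1.6 of that work expresses the hope that a few steps also suffice in finite samples, and its section 2.3.2 tests this on the densities $b+2(1-b)x$.

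Two features of that example matter here. The estimator depends on the data only through $F_n$, so the order of the observations is irrelevant. Also, the family is linear, so each step needs only a few sums. We determine the accuracy that procedures with these features can guarantee when one more basis function is allowed.

Section 1.3 defines the model. Section 2.1 introduces a modified AR recursion, section 2.2 states the results, and section 2.3 applies them. Proofs are collected in section 2.4.

### 1.3 The Estimation Model

The loss is
$$H^2(f,g)=\int(\sqrt f-\sqrt g)^2.$$
Near a regular point, this is asymptotically one quarter of the squared parameter error in the Fisher metric. It remains meaningful near the boundary of the family.

**Definition (Linear Family).** A $d$-parameter linear family is a compact convex subset $\mathcal F$ of $L_1$ that consists of probability densities and has a $d$-dimensional affine hull.

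**Definition ($k$-Pass Estimator).** A $k$-pass estimator with $B$ bits reads a stored list of the observations $k$ times and keeps one of $2^B$ states. Each transition is an arbitrary measurable function of the state, the current observation, its position, the pass number, and a random seed. The final state and the seed determine a density $\hat f$, which need not belong to $\mathcal F$. The procedure may depend on $n$ and $\mathcal F$. Its running time is unrestricted.

**Definition (Risk).** A storage rule arranges the sample in a list. It may use the sample and its own randomness, but not the estimator's seed. The risk of $\hat f$ is
$$R(\hat f)=\sup_{f\in\mathcal F}\ \sup_{\text{storage rules}}\ \mathrm E_f\,H^2(\hat f,f).$$
An estimator is *symmetric* if its output does not depend on the order of the list. In that case $R$ is the ordinary maximum risk.

A bound on precision is indispensable, because one exact real number can encode a whole sample. For a linear family, $k$ AR steps with estimates and sums held in fixed-point arithmetic form a symmetric $k$-pass estimator.

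## 2. Linear Density Estimation in $k$ Passes

### 2.1 The Envelope AR Estimator

The weight $w=\hat f$ may be far smaller than the true density, and may even vanish where there are data. We replace it by an upper confidence envelope.

**Definition (Envelope AR Estimator).** Let $\mathcal N\subset\mathcal F$ be an $n^{-3}$-net in $L_1$ with $n^{O(d)}$ elements. Put
$$a=C_d\,\frac{\log n}{n},\qquad \varepsilon_j=2a^{1-2^{-j}},$$
where $C_d$ is a sufficiently large constant. Start from any $\hat f_0\in\mathcal N$. Given $\hat f_j$, set
$$\mathcal N_j=\{f\in\mathcal N:H^2(f,\hat f_j)\le\varepsilon_j\},\qquad w_j=\max_{f\in\mathcal N_j}f.$$
Let $\hat f_{j+1}$ minimize $J_{w_j}$ over $\mathcal N_j$ to within $2d/n$, with the convention $0/0=0$.

### 2.2 Properties of $k$-Pass Estimators

All statements are for sufficiently large $n$. The first theorem gives a uniform guarantee for each step of the recursion.

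**Theorem 2.1.** *Let $\mathcal F$ be a $d$-parameter linear family, and let $1\le k\le n$. The envelope AR estimator can be implemented as a symmetric $k$-pass estimator with $O_d(\log n)$ bits, and*
$$R(\hat f_k)=O_d\Big((\log n/n)^{1-2^{-k}}\Big).$$

The next theorem limits every possible improvement. Define
$$\Gamma=\Gamma(n,k,B)=(nB^4)^{2^{-k}}B^{-7/2}.$$
For a function $G$ on $[0,1]$, let $\mathcal F_G$ be the set of all probability densities in the span of $1$, $x$ and $G$.

**Theorem 2.2.** *There are a convex Lipschitz function $G$ and absolute constants $C,n_0$ with the following property. For all $n\ge n_0$, $k\ge1$ and $B\ge1$, every $k$-pass estimator with $B$ bits satisfies*
$$R(\hat f)\ge\frac{1+\Gamma}{n(\log n)^{C}}$$
*on the two-parameter linear family $\mathcal F_G$.*

The dependence on $B$ is sharp, and no two-parameter linear family is appreciably harder.

**Theorem 2.3.** *Fix $k\ge1$. There is a constant $C_k$ such that, for every two-parameter linear family and every integer $1\le B\le n$, some deterministic symmetric $k$-pass estimator with at most $B(\log n)^{C_k}$ bits satisfies*
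$$R(\hat f)\le\frac{(1+\Gamma)(\log n)^{C_k}}{n}.$$

**Corollary 2.4.** *The following hold for the family $\mathcal F_G$.*

1. *Fix $k\ge1$ and $\beta>0$. The least risk $R$ attainable with $k$ passes and $\lceil n^\beta\rceil$ bits is $n^{-e+o(1)}$, where*
$$e=\min\Big\{1,\ 1-2^{-k}+\beta\big(\tfrac72-2^{2-k}\big)\Big\}.$$
*In particular, $e=1$ if and only if $\beta\ge 1/(7\cdot2^{k-1}-4)$.*

2. *If $B$ and $nR(\hat f)$ are bounded by fixed powers of $\log n$, then*
$$k\ge\log_2(\log n/\log\log n)-O(1).$$
*Conversely, $\lceil\log_2(\log n/\log\log n)\rceil$ envelope AR steps give risk $O(n^{-1}\log^2n)$.*

The exponent has a geometric explanation. The difficult densities are proportional to $G$ minus a tangent line. Suppose that the uncertainty in the slope of this line accounts for $W$ expected observations near the point of contact. One pass reduces $W$ to $\sqrt W$. With $B$ sums, the same pass also divides both the mass and the length of the relevant region by $B$. Thus $W$ becomes $\sqrt W/B^2$. In the last pass, the unresolved cell holds about $W/B^3$ observations, and the fluctuation $\sqrt{W/B^3}$ of this count is $n$ times the loss.

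### 2.3 Applications

**Example (The Two-Step Estimator).** On compact subsets of the interior of $\mathcal F_G$, the densities are bounded away from zero and infinity. This is the regular setting of Theorem 2.4 of [2]. Nevertheless, every symmetric two-pass estimator with $n^{o(1)}$ bits has maximum risk at least $n^{-3/4-o(1)}$. No initial guess, stabilization, or alternative reweighting rule avoids this. By continuity of the risk, the bound persists when the supremum is restricted to interior points.

**Example (One Parameter).** Two parameters are the fewest for which the phenomenon occurs. A one-parameter linear family can be written as $h(1+\theta p)$, with $|\theta|\le1$ and $|p|\le1$. The linear density of [2] has $h=1$ and $p=1-2x$. Cut $[-1,1]$, the range of $p$, at the distances $2^in^{-3}$, $i\ge0$, from its endpoints. On each of the $O(\log n)$ pieces, $1+\theta p$ varies by a factor of at most two whenever $|\theta|\le1-n^{-3}$. Lemmas 2.6 and 2.7 below, with the second coordinate of $p$ set to zero, give risk $O(n^{-1}\log^2n)$ in one pass with $O(\log^3n)$ bits.

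**Example (The Price of Symmetry).** Suppose that the list is known to be in its original i.i.d. order. We may then run successive envelope AR steps on $\lceil\log_2\log n\rceil$ consecutive blocks. The proof of Theorem 2.1 applies unchanged and gives risk $O(n^{-1}\log n\log\log n)$ in one pass with $O(\log n)$ bits. Restricting attention to functions of the sufficient statistic $F_n$ thus raises the required number of passes from one to about $\log_2\log n$.

### 2.4 Technical Details

#### 2.4.1 Auxiliary Facts

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$ in the proof of Theorem 2.1 and on $k$ in the proof of Theorem 2.3. In the proof of Theorem 2.2 they are absolute.

Moving the true density by $O(n^{-3})$ in $L_1$ changes the law of the sample by $O(n^{-2})$ in total variation and the loss by $O(n^{-3/2})$. For upper bounds, we may therefore assume that the true density lies in an $O(n^{-3})$-net.

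We use Bernstein's inequality in the following form. If $|\psi|\le m$ and $\mathrm E\psi^2\le mD$, then
$$\Pr\Big(\Big|\int\psi\,dF_n-\mathrm E\psi\Big|\ge D/4\Big)\le2e^{-cnD/m}.\tag{2.1}$$

The lower bound uses the *pointer game*. Consider the tree whose nodes are the words of length at most $k$ over $\{0,\dots,N-1\}$. Each internal node $u$ points to a child $u^+$, and each leaf $w$ carries a bit $b_w$. These choices are independent and uniform. Player $j$ knows the choices made at depth $j$.

There are $k$ rounds. In each round, players $k,k-1,\dots,0$, in that order, write messages of prescribed lengths on a common board. A referee sees the board and the leaf $v$ reached by following the pointers from the root. The referee then guesses $b_v$.

**Lemma 2.5.** *If at most $S$ bits are written, the guess is correct with probability at most $\frac12+k\sqrt{S/N}$, even if randomization is allowed.*

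This is a standard instance of round elimination; see Miltersen, Nisan, Safra, and Wigderson [16] and Chakrabarti, Cormode, and McGregor [6]. We include a proof of the form we need.

For the upper bound, we normalize a two-parameter family. By John's ellipse theorem, it can be written as
$$f_\theta=h\,r_\theta,\qquad r_\theta=1+\theta\cdot p,\qquad\theta\in K,$$
where $K$ is convex and $\{|\theta|\le1\}\subset K\subset\{|\theta|\le2\}$. Let $\mu$ be the probability measure with density $h$. After removal of a $\mu$-null set, all $r_\theta$ are nonnegative, and hence $|p|\le1$.

Choose $\Theta\subset(1-n^{-3})K$ with $O(n^6)$ elements, so that every point of $K$ is within $3n^{-3}$ of $\Theta$. Then $r_\theta\ge n^{-3}$ for $\theta\in\Theta$.

Write $\|g\|_A=\sup_A|g|$. Call a set $A$ of positive measure *round* if every $z\in\mathbb R^2$ satisfies
$$\|z\cdot p\|_A\le2n^{-5}|z|\qquad\text{or}\qquad \mu(A)\|z\cdot p\|_A^2\le1360\log n\int_A(z\cdot p)^2d\mu .$$

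**Lemma 2.6.** *Every measurable set can be partitioned into $O(\log n)$ round sets and a remainder of measure at most $n^{-3}$.*

This is a version of the outlier removal of Dunagan and Vempala [12]. The next lemma uses pairwise tests in the manner of Le Cam [14] and Birgé [4].

**Lemma 2.7.** *Fix $m,q\ge1$. Let $\mathcal A$ be a finite collection of round sets, with no point in more than $m$ of them. There is a deterministic symmetric one-pass estimator $\hat\theta\in\Theta$ with $O(|\mathcal A|\log n)$ bits that has the following property. Let $\tau\in\Theta$ be the true value, and write $r=r_\tau$, $\hat r=r_{\hat\theta}$, $g=\hat r-r$ and $L=C_{m,q}\log^2n$. With probability at least $1-n^{-q}$, both of the following hold.*

1. *Every $A\in\mathcal A$ satisfies*
$$n\mu(A)\|g\|_A\le\sqrt{2Ln\mu(A)\min(\|r\|_A,\|\hat r\|_A)}+L.\tag{2.2}$$
2. *The sets $A\in\mathcal A$ with $\sup_Ar\le12\inf_Ar$ together contribute at most $25L/n$ to $H^2(f_{\hat\theta},f_\tau)$.*

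#### 2.4.2 Proofs

**Proof of Theorem 2.1.** Fix $j$ and a possible value $\hat f$ of $\hat f_j$. Write $w=w_j$.

Among the differences $f'-\hat f$ with $f'\in\mathcal N_j$, choose a basis $g_1,\dots,g_{d'}$ of their span that has maximal absolute determinant. Here $d'\le d$. By Cramer's rule, every such difference is $\sum c_ig_i$ with $|c_i|\le1$.

Since $|g_i/w|\le1$, we can round each $g_i/w$ to a multiple of $1/n$ and sum it exactly over the sample with $O(\log n)$ bits. These sums determine $J_w(f')-J_w(\hat f)$ to within $d/n$. This gives the required implementation.

We also have $\hat f\le w\le\hat f+\sum|g_i|$, so
$$\big(\sqrt w-\sqrt{\hat f}\big)^2\le d\sum_i\frac{g_i^2}{\hat f+|g_i|}\le4d\sum_i\Big(\sqrt{\hat f+g_i}-\sqrt{\hat f}\Big)^2 .$$
Hence $H(w,\hat f)\le2d\sqrt{\varepsilon_j}$.

Suppose that the true density $f$ lies in $\mathcal N_j$. For $f'\in\mathcal N_j$, put $\psi=(f'-f)/w$ and $D=\int(f'-f)^2/w$. Then $|\psi|\le1$, $\mathrm E\psi^2\le D$, and
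$$J_w(f')-J_w(f)=\tfrac12D-\Big(\int\psi\,dF_n-\mathrm E\psi\Big).$$
Apply (2.1) with a union bound over all $j<k$ and all $\hat f,f'\in\mathcal N$. Outside an event of probability $1/n$, every step with $f\in\mathcal N_j$ selects an $f'$ with $D\le C\log n/n$. Because the union covers every possible $\hat f$, reuse of the sample causes no difficulty.

The set $\{w\le4f\}$ contributes at most $4D$ to $H^2(f',f)$. On its complement, $w\le4(\sqrt w-\sqrt f)^2$. By the Cauchy–Schwarz inequality, the integral of $|f'-f|$ over the complement is at most $2\sqrt D\,H(w,f)$. Therefore
$$H^2(f',f)\le4D+(4d+2)\sqrt{D\varepsilon_j}\le\sqrt{2a\varepsilon_j}=\varepsilon_{j+1},$$
provided that $C_d$ is large enough. Since $\mathcal N_0=\mathcal N$, induction completes the proof. ∎

**Proof of Theorem 2.2.** We embed the pointer game in a list that is statistically indistinguishable from a rearranged i.i.d. sample.

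*Step 1: the function $G$.* For powers of two $\nu,N\ge2$ and an integer $k\ge1$, define
$$W_0=\nu,\qquad W_j=\frac{\sqrt{W_{j-1}}}{N^2},\qquad T=W_k\sqrt N=\Gamma(\nu,k,N).$$
Enumerate the triples $(\nu,N,k)$ with $T\ge2$ in order of increasing $\nu$. Such a triple has $N\le\nu$ and $k\le\log_2\nu$, so its index $m$ is at most $(\log_2\nu)^3$.

Assign the interval $[x_m,x_{m+1})$ to triple $m$, where $x_m=m/(m+1)$. Let $\ell_0$ be its length, and put
$$\ell_j=\ell_0N^{-j},\qquad\delta_0=\ell_0/2,\qquad\delta_j=\delta_{j-1}/\sqrt{W_{j-1}}.$$
The condition $T\ge2$ means that $W_{k-1}\ge4N^3$, and the $W_j$ decrease for $j\le k$. Consequently, for $1\le j\le k$,
$$\delta_j\le\frac{\delta_{j-1}}{2N},\qquad \delta_jN^{-2j}=\frac{\delta_0W_j}{\nu},\qquad\frac{\delta_j^2N^{2-2j}}{\delta_{j-1}}=\frac{\delta_0}{\nu}.\tag{2.3}$$

Divide the interval repeatedly into $N$ equal parts. A word $u$ of length $j\ge1$ then labels an interval $I_u$ of length $\ell_j$. For a leaf $w=(w_1,\dots,w_k)$, define
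$$G'=x_m+\frac1N\sum_{i=1}^kw_i\delta_{i-1}\quad\text{on }I_w .$$
Put $G=0$ on $[0,\frac12]$ and integrate. By (2.3), the following hold.

- On an interval of depth $j$, the slope $G'$ varies by at most $\delta_j$.
- On siblings of depth $j$ that are $s$ places apart, the slopes differ by at least $s\delta_{j-1}/(2N)$.
- Slopes inside $[x_m,x_{m+1})$ differ from slopes outside it by at least $\delta_0$.

Moreover, $G'$ is nondecreasing with values in $[0,1]$, so $G$ is convex and Lipschitz.

*Step 2: the hypotheses.* Given $n,k,B$, choose powers of two with
$$n\log^3n\le\nu<2n\log^3n,\qquad200k^4B\le N<400k^4B.$$
Then $\Gamma\le(400k^4)^{7/2}T$. If $k>\log_2n$, then $\Gamma\le2$. If $k\le\log_2n$ and $T<2$, then $\Gamma\le(\log n)^C$. In either case the theorem follows from the two-point bound $R\ge c/n$, obtained from the densities $1$ and $1+n^{-1/2}(x-\frac12)$. So assume that $T\ge2$, and work with the corresponding interval.

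Put $\epsilon=\delta_k\ell_k\sqrt N$. For a leaf $w$, let $G_w$ be the affine function that agrees with $G$ on $I_w$. Define
$$f_{w,b}=\frac{G-G_w+b\epsilon}{Z_{w,b}}\in\mathcal F_G,\qquad b\in\{0,1\},$$
where $Z_{w,b}$ is the normalizing constant. We have $0\le G-G_w\le1$ everywhere and $G-G_w\ge\frac18$ on $[0,\frac14]$. Hence $\frac1{32}\le Z_{w,b}\le2$, and $f_{w,b}\ge\frac1{16}$ on $[0,\frac14]$.

Since $f_{w,0}$ vanishes on $I_w$,
$$H^2(f_{w,0},f_{w,1})\ge\frac{\epsilon\ell_k}2=\frac{\delta_0\ell_0^2T}{2\nu}\ge\frac{1+\Gamma}{n(\log n)^C}.\tag{2.4}$$

*Step 3: the players' data.* For a node $u$, write $f_u=f_{w,0}$, where $w$ is the leftmost leaf below $u$. For the root, set $I_\varnothing=[0,1]$. Given an instance of the pointer game, define
$$\lambda_j=\sum_{|u|=j}f_{u^+}\mathbf 1_{I_u\setminus I_{u^+}}\quad(0\le j<k),\qquad\lambda_k=\sum_{|w|=k}f_{w,b_w}\mathbf 1_{I_w}.$$
Player $j$ knows $\lambda_j$.

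Put $e_j=\delta_j\ell_j$ for $1\le j<k$, and $e_k=\epsilon$. Then $\lambda_j\le32e_j$ for $j\ge1$. Also $e_{j+1}\le e_j/2$ and $e_j\le\delta_j\le\nu^{-1/2}$.

Let $v$ be the selected leaf, and put $f=f_{v,b_v}$ and $\lambda=\sum_j\lambda_j$. We claim that
$$H^2(\lambda,f)\le Ck\,\frac{\log\nu}{\nu}.\tag{2.5}$$

On $I_v$ we have $\lambda=f$. Let $v^j$ be the ancestor of $v$ at depth $j$. For $1\le j\le k$, consider the set $S_j=I_{v^{j-1}}\setminus I_{v^j}$. For $x\in S_j$, let $\rho$ be the distance from $x$ to $I_{v^j}$. Then $\rho\le N^{1-j}$.

On $S_j$, the functions $\lambda_i$ with $i<j-1$ vanish, $\lambda_{j-1}$ equals $f_{v^j}$, and the remaining ones sum to at most $64e_j$. The affine functions that define $f$ and $f_{v^j}$ agree at some point of $I_{v^j}$, and their slopes differ by at most $\delta_j$. The two numerators thus differ by at most $\delta_j(\rho+\ell_j)+\epsilon$, and the two normalizing constants by at most $3\delta_j$. It follows that, on $S_j$,
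$$|\lambda-f|\le C\big[\delta_j(\rho+\ell_j)+\epsilon\mathbf 1_{\{j=k\}}+\delta_jf\big].\tag{2.6}$$

Put $q_j=\delta_{j-1}N^{j-1}$. The slope properties of Step 1 give $|G'-G_v'|\ge q_j(\rho+\ell_j)/4$ on $S_j$. This includes the part of $S_1$ outside $[x_m,x_{m+1})$. Integrating away from $I_{v^j}$, we obtain
$$f\ge c\,q_j\,\rho(\rho+\ell_j)\quad\text{on }S_j.\tag{2.7}$$

The points with $\rho<\nu^{-2}$ contribute $O(\nu^{-2})$ to $H^2(\lambda,f)$. Elsewhere we use $(\sqrt\lambda-\sqrt f)^2\le(\lambda-f)^2/f$. By (2.7) and (2.3), the first term of (2.6) contributes at most
$$\frac{C\delta_j^2}{q_j}\int_{\nu^{-2}\le\rho\le N^{1-j}}\Big(1+\frac{\ell_j}\rho\Big)d\rho\le\frac{C\delta_j^2N^{1-j}}{q_j}\log\nu\le\frac{C\log\nu}\nu .$$
The second term contributes at most
$$\frac{C\epsilon^2}{q_k\ell_k}\log\nu\le\frac{C\delta_k^2N^{1-k}}{q_k}\log\nu\le\frac{C\log\nu}\nu .$$
The third contributes at most $C\delta_j^2\le C/\nu$. Summing over $j$ proves (2.5).

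*Step 4: the reduction.* The number of observations held by each player must not depend on the pointers. Put $m_j=32e_j$ for $j\ge1$, and $m_0=1-\sum_{j\ge1}m_j$. Define
$$\tilde\lambda_j=\lambda_j+4\Big(m_j-\int\lambda_j\Big)\mathbf 1_{[0,1/4]} .$$
These functions are nonnegative. For $j=0$, this holds because the correction is at least $-C\nu^{-1/2}$, while $\lambda_0\ge\frac1{16}$ on $[0,\frac14]$.

Their sum $\tilde f$ is a probability density. It differs from $\lambda$ only by the constant $4(1-\int\lambda)$ on $[0,\frac14]$. Since $|1-\int\lambda|\le CH(\lambda,f)$, (2.5) gives $nH^2(\tilde f,f)=o(1)$. Samples of size $n$ from $\tilde f$ and from $f$ are therefore at total variation distance $o(1)$, uniformly over instances.

Consider the following storage rule. Independently give each observation $x$ the label $j$ with probability $\tilde\lambda_j(x)/\tilde f(x)$, using label $0$ if $\tilde f(x)=0$. Then sort by decreasing label, keeping the original order among ties.

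Under $\tilde f$, the players can generate the resulting list. They draw the label counts publicly from the multinomial law with probabilities $m_j$. Player $j$ then draws the required number of observations from $\tilde\lambda_j/m_j$. They run the estimator by posting its state after each block of each pass, which takes $k(k+1)B$ bits in all. The referee chooses whichever of $f_{v,0}$ and $f_{v,1}$ is closer to $\hat f$.

By Lemma 2.5 and the choice of $N$, the referee errs with probability at least $2/5$. Hence, for some fixed instance, the error probability under the true density $f$ and this storage rule is at least $1/3$. On an error, $H^2(\hat f,f)$ is at least one quarter of the left side of (2.4). ∎

**Proof of Theorem 2.3.** We refine a partition until the true $r=r_\tau$ is nearly constant on all but a few cells. Call a set $A$ *flat* if $\sup_Ar\le5\inf_Ar$. Subsets of flat sets are flat.

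*Step 1: coordinates.* Put $\delta_*=1/200$. Cover the punctured plane by a fixed number of rotations of the sector
$$\{a(-u,1):a>0,\ |u|\le\delta_*\}.$$
The construction is carried out for all sectors in parallel. In the coordinates of one sector, write $p=(s,t)$ and define
$$\kappa(s)=\sup\{us-1/a:\ a(-u,1)\in K,\ a>0,\ |u|\le\delta_*\},\qquad y=t-\kappa(s).$$
The function $\kappa$ is convex and $\delta_*$-Lipschitz, and $0\le y\le2$. Primes denote right derivatives. Let $\ell(A)$ be the diameter of $s(A)$.

Divide the sample space into $O(\log n)$ *layers*: the set $\{y\le n^{-3}/2\}$ and the sets $\{2^{i-1}n^{-3}<y\le2^in^{-3}\}$, $i\ge0$.

If $|\tau|\le\frac12$, every set is flat, and the assertions below hold trivially in any sector. Otherwise, we analyze a sector that contains $\tau=a(-u,1)$. Then $\frac13\le a\le2$, and
$$r=a\big(y+\phi(s)\big),\qquad\phi(s)=\kappa(s)-us+1/a .$$
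The function $\phi$ is convex. Since $\tau\in(1-n^{-3})K$, it satisfies $n^{-3}/2\le\phi\le4$ on $[-1,1]$.

For a set $A$ within one layer,
$$\sup_A(y+\phi)\le2\inf_A(y+\phi)+\operatorname{osc}_A\phi,$$
where $\operatorname{osc}$ is the supremum minus the infimum. We use three facts.

(a) If $\operatorname{osc}_A\phi\le3\inf_A\phi$, then $A$ is flat. If $A$ is not flat, then $\|r\|_A\le4\operatorname{osc}_A\phi$.

(b) Among disjoint subintervals of $[-1,1]$, all but $O(\log n)$ satisfy $\operatorname{osc}\phi\le3\inf\phi$. Indeed, $\log\phi$ has total variation $O(\log n)$.

(c) To *cut an interval dyadically* is to cut it at the distances $2^in^{-3}$, $i\ge0$, from both endpoints. Suppose that $\phi'$ has constant sign on the interval and that $\sup|\phi'|\le3\inf|\phi'|$ there. Then every piece satisfies $\operatorname{osc}\phi\le3\inf\phi$. Indeed, a piece is either no longer than its distance from the end where $\phi$ is smallest, or no longer than $n^{-3}$.

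*Step 2: the procedure.* Each *active* set carries a pair $(\bar u,\delta)$, which is a slope estimate and an error bound. Initially the layers are active, with the pair $(0,\delta_*)$. To *round* a set is to apply Lemma 2.6 and discard the remainder.

Before each pass, replace every active set $A$ as follows.

1. For each $i\ge2$ and each sign, take the $s$-interval on which $\pm(\kappa'-\bar u)\in(2^i\delta,2^{i+1}\delta]$. Cut it dyadically, and round the corresponding parts of $A$.
2. Round the remaining part of $A$, on which $|\kappa'-\bar u|\le4\delta$. Call the resulting sets *blocks*.
3. Divide the $s$-range of each block $E$ into $O(B)$ intervals. Each is either a single point or has length at most $\ell(E)/B$, carries at most a fraction $1/B$ of $\mu(E)$, and satisfies $\operatorname{osc}\kappa'\le\delta/B$. Cut these intervals dyadically, and round the corresponding parts of $E$. Call the results the *children* of $E$.

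Dividing a convex curve by both length and slope is a device of Dudley [11].

The *cells* are the sets produced in items 1 and 3, together with all earlier cells that have not been replaced. Apply Lemma 2.7 to the current cells and blocks of all sectors. The overlap of this collection is bounded by an absolute constant. The last pass returns the final estimate.

Define
$$V_0=n,\qquad V_{j+1}=160\,B^{-2}\big(\sqrt{40LV_j}+L\big).$$
After pass $j+1<k$, a new child $A'$ of a block $E$ becomes active if
$$n\mu(A')\|\hat r\|_{A'}\ge10^5L\qquad\text{and}\qquad\inf_{A'}\hat r\le\|\hat r\|_{A'}/10.\tag{2.8}$$
It receives the pair $(\hat u,\delta')$, where
$$\hat u=-\hat\theta_1/\hat\theta_2,\qquad\delta'=\frac{B^2V_{j+1}}{n\mu(E)\ell(E)}\ge\frac1n .$$
If this pair is undefined or $\delta'\ge\delta$, the child inherits the old pair instead. We abandon a sector if it has more than $(C\log n)^{3j+1}$ active sets after pass $j$.

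Since $\delta\ge1/n$, item 1 involves $O(\log n)$ nonempty intervals. There are therefore at most $B(\log n)^{C}$ cells and blocks. They are determined by the earlier estimates, so the memory bound holds and the estimator is symmetric.

At most $k|\Theta|^k$ collections can occur. We choose $q$ in Lemma 2.7 so large that its conclusions hold for all of them with probability at least $1-1/n$. We work on this event.

*Step 3: the induction.* If the first inequality of (2.8) holds, then (2.2) gives $\|g\|_{A'}\le\|\hat r\|_{A'}/100$. An active child is therefore not flat. A child that fails (2.8) satisfies
$$\sup_{A'}r\le12\inf_{A'}r\qquad\text{or}\qquad n\mu(A')\|r\|_{A'}\le CL.\tag{2.9}$$
By (a), (b) and Lemma 2.6, each active set produces $O(\log^3n)$ nonflat children. The sector under analysis is thus never abandoned.

We show that, after $j$ passes, every active set $A$ satisfies
$$|u-\bar u|\le\delta,\qquad n\mu(A)\ell(A)\delta\le V_j.\tag{2.10}$$
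This holds for $j=0$. Assume it for $j$, and consider pass $j+1$.

On each interval of item 1, $\phi'=\kappa'-u$ has constant sign and varies by a factor of at most three. By (c) and (a), the cells of item 1 are flat.

The same reasoning applies to an interval of item 3 on which $\sup|\phi'|>2\delta/B$. Cells that come from single points are also flat. So, by (a), every nonflat child $A'$ of a block $E$ satisfies
$$\mu(A')\le\frac{\mu(E)}B,\qquad\ell(A')\le\frac{\ell(E)}B,\qquad n\mu(A')\|r\|_{A'}\le\frac{8V_j}{B^3}.\tag{2.11}$$

The block $E$ of such a child is not flat either, and $|\phi'|\le5\delta$ on its $s$-range. Hence $\|r\|_E\le20\delta\ell(E)$.

Choose two points of $E$ with $|s_1-s_2|\ge\ell(E)/2$. Let $p_i=(s_i,t_i)$ and $r_i$ be the values of $p$ and $r$ at these points. Since $a(t_i-us_i)=r_i-1$,
$$a\,|\det(p_1,p_2)|=|s_2-s_1+s_1r_2-s_2r_1|\ge\ell(E)/4 .$$
Now $g=(\hat\theta-\tau)\cdot p$. Cramer's rule and (2.2) give
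$$|\hat\theta-\tau|\le\frac{16\|g\|_E}{\ell(E)}\le\frac{16\big(\sqrt{40LV_j}+L\big)}{n\mu(E)\ell(E)}=\frac{\delta'}{10}.$$
If $\delta'<\delta\le\delta_*$, this bound and $a\ge\frac13$ imply $|\hat u-u|\le\delta'$. In either case, the child's error bound is valid and at most $\delta'$. The first two inequalities of (2.11) now give (2.10) for $j+1$.

*Step 4: the final loss.* The discarded remainders contribute $o(1/n)$. By Lemma 2.7, the final cells with $\sup r\le12\inf r$ contribute at most $25L/n$.

Every other cell is a nonflat child, so there are at most $(\log n)^C$ of them. By (2.9) and (2.11), each satisfies
$$n\mu(A)\|r\|_A\le C(L+V_{k-1}/B^3).$$
Its contribution is at most $\mu(A)\|g\|_A$. Thus (2.2) yields
$$nH^2(f_{\hat\theta},f_\tau)\le(\log n)^C\Big(1+\sqrt{V_{k-1}/B^3}\Big).$$
Induction on the recursion for $V_j$ gives
$$V_j\le(\log n)^C\big[1+(nB^4)^{2^{-j}}B^{-4}\big].$$
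The loss is therefore at most $(1+\Gamma)(\log n)^C/n$. The exceptional event adds at most $2/n$ to the risk. ∎

**Proof of Corollary 2.4.** For part 1, apply Theorem 2.2 with $B=\lceil n^\beta\rceil$, and Theorem 2.3 with $B=\min\{n,\lfloor n^\beta(\log n)^{-C_k}\rfloor\}$.

For part 2, Theorem 2.2 and the inequality $\Gamma\ge n^{2^{-k}}B^{-7/2}$ give $2^{-k}\log n=O(\log\log n)$. Conversely, the stated number of steps gives $n^{2^{-k}}\le\log n$, and Theorem 2.1 applies. ∎

**Proof of Lemma 2.5.** We use induction on $k$. For $k=0$, nothing is written and the claim is immediate. For $k\ge1$, we may assume by averaging that the protocol is deterministic.

Let $Z_0,\dots,Z_{N-1}$ be the independent instances below the children of the root. Let $M$ consist of the first-round messages of players $k,\dots,1$. Then $M$ is independent of the root pointer. The mutual informations, in bits, satisfy $\sum_iI(M;Z_i)\le S$.

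Let $\Delta(i,M)$ be the total variation distance between the conditional law of $Z_i$ given $M$ and the uniform law. By Pinsker's and Jensen's inequalities, its average over $i$ and $M$ is at most $\sqrt{S/N}$.

Fix the root pointer $i$ and a value of $M$. The inputs that produce this value form a product set across players, so the inputs of players $1,\dots,k$ are conditionally independent. Given their parts of $Z_i$, these players can privately sample the rest of their inputs from the conditional laws. They choose arbitrarily when the conditioning event is null.

They can then simulate rounds $2,\dots,k$, because every message of player $0$ is determined by $i$ and the board. This is a protocol for the game of depth $k-1$.

If $Z_i$ has its conditional law, the simulation reproduces the conditional success probability of the original protocol. If $Z_i$ is uniform, it succeeds with probability at most $\frac12+(k-1)\sqrt{S/N}$. The two probabilities differ by at most $\Delta(i,M)$. Averaging completes the induction. ∎

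**Proof of Lemma 2.6.** Let $U$ be the unit ball of the norm
$$z\mapsto\max(\|z\cdot p\|_A,\ n^{-5}|z|).$$
Its area lies between $\pi$ and $\pi n^{10}$.

If $A$ has positive measure and is not round, there is a $z$ with $\|z\cdot p\|_A=1>2n^{-5}|z|$ and
$$\mu\{x\in A:|z\cdot p|>\tfrac12\}\le\frac{\mu(A)}{340\log n}.$$
Delete this subset. The new unit ball contains $U$ and $2z$. It therefore contains $\frac14U+\frac32z$, which is disjoint from $U$. So the area grows by a factor of at least $17/16$.

After at most $170\log n$ deletions, we reach a round set that carries at least half of the original mass. Repeat the construction on the deleted part, $O(\log n)$ times in all. ∎

**Proof of Lemma 2.7.** For $\theta,\theta'\in\Theta$, put
$$\psi=\sum_{A\in\mathcal A}\mathbf 1_A\,\frac{r_\theta-r_{\theta'}}{\|r_\theta\|_A+\|r_{\theta'}\|_A},\qquad D=\int\psi\,(r_\theta-r_{\theta'})\,d\mu .$$
Then $|\psi|\le m$, $\mathrm E_\theta\psi^2\le mD$, and $\mathrm E_\theta\psi-\mathrm E_{\theta'}\psi=D$.

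Round $p$ to multiples of $n^{-5}$, and store its exact sum over the observations in each $A$. The denominators in $\psi$ are at least $2n^{-3}$, so these sums determine $\int\psi\,dF_n$ to within $O(mn^{-2})$.

Say that $\theta$ *survives* if the computed value differs from $\mathrm E_\theta\psi$ by less than $D/2$ for every $\theta'$ with $D>C\log n/n$. Any two survivors have $D\le C\log n/n$. By (2.1) and a union bound, $\tau$ survives with probability at least $1-n^{-q}$ when $C=C(m,q)$ is large.

Let $\hat\theta$ be the first survivor in a fixed enumeration, or a fixed point of $\Theta$ if there is none. When $\tau$ survives, roundness gives
$$\sum_{A\in\mathcal A}\frac{\mu(A)\|g\|_A^2}{\|r\|_A+\|\hat r\|_A}\le1360\,D\log n+O(mn^{-7})\le\frac Ln .\tag{2.12}$$
Each denominator is at most $2\min(\|r\|_A,\|\hat r\|_A)+\|g\|_A$. Solving the resulting quadratic inequality gives (2.2).

Finally, if $\sup_Ar\le12\inf_Ar$, then on $A$,
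$$\big(\sqrt{\hat r}-\sqrt r\big)^2\le\min\Big(\|g\|_A,\ \frac{12\|g\|_A^2}{\|r\|_A}\Big)\le\frac{25\|g\|_A^2}{\|r\|_A+\|\hat r\|_A}.$$
Integration and (2.12) prove the second assertion. ∎
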